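# The Input-Output Content of Regular Multi-Moment Matching for Quadratic-bilinear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-moment matching for quadratic-bilinear systems has been carried to the third subsystem by means of the regular form of the transfer functions. Unlike the symmetric form, the regular form depends on the realization. For single-input single-output systems of unrestricted order and a real interpolation point, we determine exactly which conditions regular multi-moment matching places on the input-output behaviour. They are indexed by an explicit space of symmetric polynomials, whose dimension we compute for the first three subsystems and all derivative orders.

Suppose derivatives up to order $P\ge1$ are matched in each variable. As $P\to\infty$, only a fraction $3/8$ of the conditions on the second subsystem, and $47/648$ of those on the third, constrain the behaviour. For the $k$-th subsystem with $k\ge 2P$, the $(P+1)^k$ conditions contain $\exp(2\pi\sqrt{P/3}+O(\log P))$ input-output conditions, a number independent of $k$. We give a projection that enforces the input-output conditions directly. For $K$ subsystems and fixed $P$ its order is $O(K)$, whereas matching the regular multi-moments themselves can require an order exponential in $K$.

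## 1. Introduction

A single-input single-output quadratic-bilinear system $\Sigma$ of order $n$ is given by

$$
E\dot x=Ax+Nxu+H(x\otimes x)+Bu,\qquad y=Cx,\qquad x(0)=0, \tag{1.1}
$$

with $E,A,N\in\mathbb R^{n\times n}$, $H\in\mathbb R^{n\times n^2}$ and $B,C^T\in\mathbb R^n$. Such equations arise from discretized flow problems and from exact liftings of other nonlinearities (Gu, 2011). When $n$ is large, $\Sigma$ is replaced by a system $\hat\Sigma$ of the same type and of order $\hat n\ll n$. This is usually done by choosing $V,W\in\mathbb R^{n\times\hat n}$ and setting

$$
\begin{aligned}
\hat E&=W^TEV, & \hat A&=W^TAV, & \hat N&=W^TNV,\\
\hat H&=W^TH(V\otimes V), & \hat B&=W^TB, & \hat C&=CV.
\end{aligned}\tag{1.2}
$$

In moment matching, $V$ and $W$ are chosen so that certain derivatives of the multivariate transfer functions are preserved. For the first two symmetric transfer functions, Gu (2011) used one-sided projection, Benner and Breiten (2015) used two-sided projection, and Yang and Jiang (2018) treated higher derivatives. Ahmad et al. (2016) introduced a regular form with fewer terms. With it, Asif et al. (2019) matched all derivatives up to prescribed orders $(P,Q,L)$ of the third transfer function. Later work has added error bounds (Khattak et al., 2021), structured systems (Benner et al., 2023) and multi-input descriptor systems (Gao et al., 2026). These papers give sufficient conditions for matching in a chosen form.

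The regular form is regarded as equivalent to the symmetric form because the latter can be recovered from it. The converse recovery is impossible. For example, the system

$$
\dot z=-z+u,\qquad \dot w=-2w+2zu,\qquad \dot y=-y+w-z^2
$$

has $w=z^2$, so its output $y$ vanishes for every input. Nevertheless, its second regular transfer function is

$$
H_{2,\mathrm{reg}}(s_1,s_2)=\frac{s_2-2s_1}{(s_1+1)(s_2-s_1+1)(s_2+1)(s_2+2)}.
$$

Some regular multi-moments therefore describe only the realization. This raises a question which, to our knowledge, has not been studied: *what does matching the regular multi-moments up to given orders say about the input-output behaviour?*

We answer this question by a necessary and sufficient condition, valid for every subsystem and all derivative orders when the orders of the systems are not restricted. The answer is a space of symmetric polynomials that vanish to prescribed orders at the vertices of a cube. This space is small. At the orders $(1,1,2)$ used in the experiments of Asif et al. (2019), the twelve conditions on the third subsystem contain exactly two input-output conditions. If all orders equal $P\ge1$, no symmetric moment of total order $2P$ or more is determined, in any subsystem. Enforcing only the input-output conditions leads to smaller projections. For $P=Q=L$, and provided the reduced pencil is invertible at the points used, $\frac38P^2+O(P)$ basis vectors replace the $4P^2+O(P)$ of the existing construction.

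Section 2 fixes notation and states the problem, and Section 3 gives the characterization. The conditions are counted exactly for the first three subsystems in Section 4, and asymptotically for higher subsystems in Section 5. Section 6 contains the projection method and Section 7 gives examples.

## 2. Background

Throughout, $K\ge1$ and $\sigma\in\mathbb R$ are fixed. A system is *admissible* if $j\sigma E-A$ is invertible for $j=1,\dots,K$. We write $[k]=\{1,\dots,k\}$ and $a_+=\max(a,0)$. For $J\subseteq[k]$, we put $\omega_J=\sum_{i\in J}\omega_i$ and $\partial_J=\sum_{i\in J}\partial/\partial t_i$, and $\mathbf 1_J$ is the indicator vector of $J$.

### 2.1 Forms of the Multivariate Transfer Functions

Let $X_\ell(s)=[(sE-A)^{-1}E]^\ell(sE-A)^{-1}$. Define $x_1(\omega_1)=X_0(\omega_1)B$ and

$$
x_k=X_0(\omega_{[k]})\Big(Nx_{k-1}(\omega_1,\dots,\omega_{k-1})+\sum_{j=1}^{k-1}H\big(x_{k-j}(\omega_{j+1},\dots,\omega_k)\otimes x_j(\omega_1,\dots,\omega_j)\big)\Big). \tag{2.1}
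$$

The triangular and regular transfer functions are

$$
H_{k,\mathrm{tri}}=Cx_k,\qquad H_{k,\mathrm{reg}}(s_1,\dots,s_k)=H_{k,\mathrm{tri}}(s_1,s_2-s_1,\dots,s_k-s_{k-1}).
$$

For $k\le3$ these are the functions used by Asif et al. (2019). The symmetric transfer function $H_{k,\mathrm{sym}}$ is the average of $H_{k,\mathrm{tri}}$ over all permutations of its arguments.

Let $\Phi_J$ be the sum of $x_{|J|}$ over all orderings of the variables $\omega_i$, $i\in J$. Then $H_{k,\mathrm{sym}}=C\Phi_{[k]}/k!$. Summing (2.1) gives $\Phi_J=X_0(\omega_J)R_J$, where $R_J=B$ for $|J|=1$ and otherwise

$$
R_J=\sum_{i\in J}N\Phi_{J\setminus\{i\}}+\sum_{\emptyset\ne J'\subsetneq J}H(\Phi_{J\setminus J'}\otimes\Phi_{J'}). \tag{2.2}
$$

This is the growing exponential recursion (Rugh, 1981). We call two systems *equivalent* if their symmetric transfer functions agree for all $k\ge1$, that is, if they have the same Volterra series.

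### 2.2 Multi-Moment Matching in the Regular Form

**Problem 1.** Given an admissible $\Sigma$ and order vectors $\mathbf P^{(k)}\in\mathbb N_0^k$, find an admissible $\hat\Sigma$ such that

$$
\partial^\alpha H_{k,\mathrm{reg}}(\sigma,2\sigma,\dots,k\sigma)=\partial^\alpha\hat H_{k,\mathrm{reg}}(\sigma,2\sigma,\dots,k\sigma),\qquad 0\le\alpha\le\mathbf P^{(k)},\quad k=1,\dots,K.
$$

Asif et al. (2019, Theorem 4.3) solve this by projection for $K=3$, with

$$
\mathbf P^{(1)}=P+\max(Q,L),\qquad \mathbf P^{(2)}=(\max(Q,P+L),\,P+Q),\qquad \mathbf P^{(3)}=(P,Q,L). \tag{2.3}
$$

Their right projection space has one spanning vector for each multi-moment of the first two subsystems. Our question is the following.

**Problem 2.** Characterize the admissible systems that are equivalent to a solution of Problem 1, and count the independent conditions involved.

For $f\in\mathbb R[t_1,\dots,t_k]$ and a function $G(\omega_1,\dots,\omega_k)$, put

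$$
\langle f,G\rangle=\big(f(\partial_{\omega_1},\dots,\partial_{\omega_k})G\big)(\sigma,\dots,\sigma).
$$

The Leibniz rule gives

$$
\langle f,(\omega_J-|J|\sigma)G\rangle=\langle\partial_Jf,G\rangle. \tag{2.4}
$$

Set $\tau_j=t_j-t_{j+1}$ with $t_{k+1}=0$. By the chain rule, the multi-moments in Problem 1 are the numbers $\langle\tau^\alpha,H_{k,\mathrm{tri}}\rangle$. For $\mathbf P=(P_1,\dots,P_k)$, define

$$
\mathcal B(\mathbf P)=\operatorname{span}\{\tau^\alpha:0\le\alpha\le\mathbf P\},\qquad \mathcal S(\mathbf P)=\{f\in\mathcal B(\mathbf P): f\text{ is symmetric in }t_1,\dots,t_k\}.
$$

Since $\partial/\partial\tau_j=\partial_{[j]}$, symmetry gives

$$
\mathcal S(\mathbf P)=\{f\text{ symmetric}:\ \partial_J^{P_{|J|}+1}f=0\text{ for all }\emptyset\ne J\subseteq[k]\}. \tag{2.5}
$$

### 2.3 Results on Polynomials

Without the symmetry requirement, (2.5) is the inverse system of a power ideal. Ideals generated by powers of subset sums were studied by Postnikov and Shapiro (2004); see also Ardila and Postnikov (2010). We use four known facts.

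**(F1)** A form $f$ of degree $d$ has degree at most $P$ along every line with direction $v$ if and only if it vanishes to order at least $d-P$ at $v$ (Emsalem and Iarrobino, 1995). This follows from $f(t+zv)=z^df(v+t/z)$. The space $\mathcal S(\mathbf P)$ is graded, so its part of degree $d$ consists of the symmetric forms that vanish to order at least $d-P_j$ at $\mathbf 1_{[j]}$ for every $j$.

**(F2)** For a nonzero polynomial of degree at most $d$ in $r$ variables, the vanishing orders at the points of $\{0,1\}^r$ sum to at most $2^{r-1}d$. This is a case of the multiplicity Schwartz–Zippel lemma of Dvir et al. (2013).

**(F3)** Blow up the complex projective plane at no more than eight distinct points. Suppose the divisor class of degree $d$ and multiplicities $m_i\ge0$ is nef, that is, it meets every curve nonnegatively. Then its first cohomology vanishes. Equivalently, a form of degree $d$ can have arbitrarily prescribed Taylor polynomials of degrees less than $m_i$ at these points. This is due to Harbourne; see Geramita et al. (2009, Theorem 2.3(a)).

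**(F4)** The partition function satisfies $\mathrm p(d)\asymp e^{\kappa\sqrt d}/d$ with $\kappa=\pi\sqrt{2/3}$ (Hardy and Ramanujan, 1918). In $r$ variables of weights $w_1,\dots,w_r$, the number of monomials of weighted degree at most $M$ is asymptotic to $M^r/(r!\,w_1\cdots w_r)$.

## 3. Input-Output Content of the Regular Multi-Moments

To solve Problem 2, we need systems that change the regular multi-moments in a controlled way. Fix $\lambda>K|\sigma|$. Call a system *auxiliary* if $E=I$, the eigenvalues of $A$ lie in $(-\infty,-\lambda]$, and $H(v\otimes w)=H(w\otimes v)$ for all $v,w$. Auxiliary systems are admissible. Parallel connection adds transfer functions and scaling $C$ scales them, so we may form linear combinations of auxiliary systems. We say that a system has *level* $k$ if $H_{j,\mathrm{tri}}=0$ for all $j\ne k$.

**Lemma 3.1.** *Let $k\le K$. Every linear functional on a finite-dimensional subspace of $\mathbb R[t_1,\dots,t_k]$ equals $\langle\,\cdot\,,H_{k,\mathrm{tri}}\rangle$ for some bilinear auxiliary system of level $k$.*

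*Proof.* The function $G_j(s)=q_j(s)/(s+\lambda)^{M+1}$ with $\deg q_j\le M$ can have any Taylor polynomial of degree $M$ at $j\sigma$. Write $G_j=c_j(sI-F_j)^{-1}b_j$, where $F_j$ has the single eigenvalue $-\lambda$. The system

$$
\dot z_1=F_1z_1+b_1u,\qquad \dot z_j=F_jz_j+b_jc_{j-1}z_{j-1}u\quad(2\le j\le k),\qquad y=c_kz_k
$$

has level $k$ and $H_{k,\mathrm{reg}}=\prod_jG_j(s_j)$. Linear combinations of these products have arbitrary Taylor polynomials of total degree $M$, and $M$ is arbitrary. ∎

The next lemma shows that the example in the introduction is typical, even when $H$ is symmetrized. Let $\mathcal N_k$ be the class of auxiliary systems of level $k$ with $H_{k,\mathrm{sym}}=0$. These systems are equivalent to the zero system.

**Lemma 3.2.** *Let $k\le K$. A polynomial $f$ satisfies $\langle f,H_{k,\mathrm{tri}}\rangle=0$ for every system in $\mathcal N_k$ if and only if $f$ is symmetric.*

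*Proof.* If $f$ is symmetric, then for every admissible system

$$
\langle f,H_{k,\mathrm{tri}}\rangle=\langle f,H_{k,\mathrm{sym}}\rangle. \tag{3.1}
$$

This proves one direction. For the other, we may assume $k\ge2$. Let $q$ be a polynomial, let $g(t)=t^{k-1}q(t)e^{-\lambda t}$, and let $G(\omega)=c(\omega I-F)^{-1}b$ be the Laplace transform of $g$, where $F$ has the single eigenvalue $-\lambda$. The relative degree of $G$ is at least $k$, so

$$
\omega^rG(\omega)=cF^r(\omega I-F)^{-1}b,\qquad 0\le r\le k-1.
$$

With $\dot z=Fz+bu$, we realize the output $(cz)^k$ in two ways.

*A quadratic realization.* Put $w_{1,r}=cF^rz$ for $0\le r\le k-1$. For $2\le j\le k$ and $0\le r\le k-j$, introduce states $w_{j,r}$ by

$$
\dot w_{j,r}=-\lambda w_{j,r}+\lambda T_{j,r}+T_{j,r+1},\qquad T_{j,r}=\sum_{i=0}^r\binom ri w_{1,i}\,w_{j-1,r-i}.
$$

Take $y=w_{k,0}$ and represent the products by a symmetric $H$. We claim that the $w_{j,r}$-component of $x_\ell$ is $\omega_{[j]}^r\prod_{i\le j}G(\omega_i)$ for $\ell=j$, and zero otherwise.

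This holds for $j=1$. By induction, $T_{j,r}$ contributes to (2.1) only for $\ell=j$. Its contribution is $\prod_{i\le j}G(\omega_i)$ times

$$
\frac12\sum_{i=0}^r\binom ri\Big(\omega_j^i(\omega_{[j]}-\omega_j)^{r-i}+\omega_1^i(\omega_{[j]}-\omega_1)^{r-i}\Big)=\omega_{[j]}^r.
$$

The claim follows from $(s+\lambda)^{-1}(\lambda s^r+s^{r+1})=s^r$. Hence this system has level $k$, and $H_{k,\mathrm{tri}}=\prod_iG(\omega_i)$ is the Laplace transform of $\gamma(t)=\prod_ig(t_i)$ on the positive orthant.

*A bilinear realization.* The vectors $z_j=z^{\otimes j}$, $2\le j\le k$, satisfy $\dot z_j=F_jz_j+N_jz_{j-1}u$. Here $z_1=z$, the matrix $F_j$ is the $j$-fold Kronecker sum of $F$, and $N_j$ is constant. With $y=c^{\otimes k}z_k$, we obtain an auxiliary system of level $k$ with

$$
H_{k,\mathrm{reg}}=c^{\otimes k}(s_kI-F_k)^{-1}N_k\cdots N_2(s_1I-F)^{-1}b.
$$

This is the Laplace transform of a function supported in $\tau\ge0$. Since $\sum s_j\tau_j=\sum\omega_it_i$, the function $H_{k,\mathrm{tri}}$ is the Laplace transform of a kernel supported in $\mathcal C=\{t_1\ge\dots\ge t_k\ge0\}$. The output is $(cz)^k$, so the symmetrization of this kernel is $\gamma$. The kernel therefore equals $k!\,\gamma$ on $\mathcal C$.

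The difference of the two systems lies in $\mathcal N_k$. If $\bar f$ is the symmetrization of $f$, the hypothesis gives

$$
\int_{\mathcal C}(f-\bar f)(-t)\,\gamma(t)\,e^{-\sigma(t_1+\dots+t_k)}\,dt=0.
$$

Let $\phi$ be the symmetric function on the orthant that equals $(f-\bar f)(-t)\prod_it_i^{k-1}e^{-(\lambda+\sigma)t_i}$ on $\mathcal C$. Then $\phi$ is orthogonal to every product $\prod_iq(t_i)$. By polarization these products span the symmetric polynomials. Being symmetric, $\phi$ is therefore orthogonal to all polynomials. It decays exponentially, so its Fourier transform is analytic, with zero Taylor series at the origin. Thus $\phi=0$ and $f=\bar f$. ∎

We can now solve the first part of Problem 2.

**Theorem 3.3.** *For admissible systems $\Sigma$ and $\hat\Sigma$, the following are equivalent.*

*(i) Some system equivalent to $\hat\Sigma$, possibly of larger order, solves Problem 1.*

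*(ii) $\langle f,H_{k,\mathrm{sym}}\rangle=\langle f,\hat H_{k,\mathrm{sym}}\rangle$ for all $f\in\mathcal S(\mathbf P^{(k)})$ and $k\le K$.*

*As $f$ runs through bases of these spaces, the moments in (ii) can take arbitrary values. Thus (ii) consists of exactly $\sum_k\dim\mathcal S(\mathbf P^{(k)})$ independent conditions.*

*Moreover, let $f\notin\mathcal S(\mathbf P^{(k)})$ be symmetric. Every admissible $\hat\Sigma$ is a Galerkin projection of some admissible $\Sigma$ for which it solves Problem 1, while $\langle f,H_{k,\mathrm{sym}}-\hat H_{k,\mathrm{sym}}\rangle$ has any prescribed value.*

*Proof.* Statement (i) implies (ii) by (3.1).

Conversely, the systems in $\mathcal N_k$ define a linear space of functionals on $\mathcal B(\mathbf P^{(k)})$. By Lemma 3.2, their common kernel is $\mathcal S(\mathbf P^{(k)})$. This space therefore contains every functional that vanishes on $\mathcal S(\mathbf P^{(k)})$. Under (ii), $\langle\,\cdot\,,H_{k,\mathrm{tri}}-\hat H_{k,\mathrm{tri}}\rangle$ is such a functional. For each $k$, connect a corresponding system from $\mathcal N_k$ in parallel with $\hat\Sigma$. The result is equivalent to $\hat\Sigma$ and solves Problem 1.

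Independence follows from Lemma 3.1 and (3.1). For the last statement, note that $f\notin\mathcal B(\mathbf P^{(k)})$. Lemma 3.1 gives a system of level $k$ whose functional vanishes on $\mathcal B(\mathbf P^{(k)})$ and has the prescribed value at $f$. Let $\Sigma$ be its parallel connection with $\hat\Sigma$. ∎

We call $\mathcal S(\mathbf P)$ the *content* of the regular multi-moments of orders up to $\mathbf P$.

**Corollary 3.4.** *Let $\alpha_1\ge\dots\ge\alpha_k$. Regular matching with orders $\mathbf P$ guarantees that $\partial^\alpha H_{k,\mathrm{sym}}(\sigma,\dots,\sigma)$ is matched if and only if $\alpha_1+\dots+\alpha_j\le P_j$ for all $j$. In particular, it guarantees symmetric matching up to order $P$ in each variable if and only if $P_j\ge jP$ for all $j$.*

*Proof.* The symmetrization of $t^\alpha$ has nonnegative coefficients, so its degree along $\mathbf 1_{[j]}$ is $\alpha_1+\dots+\alpha_j$. Apply (2.5) and Theorem 3.3. ∎

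**Remark 1.** Theorem 3.3 describes what the matching conditions imply within the class (1.1). More may follow under extra assumptions, such as a bound on the orders or bilinearity of both systems. A particular projection may also match more moments than it was designed to.

**Remark 2.** The theorem also holds for finitely many distinct real points $\sigma_i$, with the conditions imposed at each point. In Lemma 3.1, use Hermite interpolation. The proof of Lemma 3.2 gives $\sum_i(f_i-\bar f_i)(-t)e^{-\sigma_i(t_1+\dots+t_k)}=0$ on $\mathcal C$, and distinct exponentials are linearly independent over the polynomials.

## 4. Content of the First Three Regular Transfer Functions

For $k=1$, we have $\mathcal S(P)=\mathcal B(P)$. For $k=2$, put $a=(d-P)_+$ and $b=\lceil(d-Q)_+/2\rceil$. A symmetric binary form contains $t_1-t_2$ to an even power. By (F1), the part of degree $d$ of $\mathcal S(P,Q)$ therefore consists of the symmetric multiples of $(t_1t_2)^a(t_1-t_2)^{2b}$. Hence

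$$
\dim\mathcal S(P,Q)=\sum_{d\ge0}\Big(\lfloor d/2\rfloor+1-(d-P)_+-\big\lceil(d-Q)_+/2\big\rceil\Big)_+. \tag{4.1}
$$

For $k=3$, the vectors $\mathbf 1_J$ give seven points in the projective plane. We call $|J|$ the *type* of the point. Three families of three lines are relevant.

| Family | Types of the points on each line | Vanishing orders of the product of the three lines at types 1, 2, 3 |
|---|---|---|
| $t_i=0$ | 1, 1, 2 | $(2,1,0)$ |
| $t_i=t_j$ | 1, 2, 3 | $(1,1,3)$ |
| $t_i=t_j+t_l$ | 2, 2 | $(0,2,0)$ |

On the blow-up at the seven points, let $(d;a,b,c)$ be the class of degree $d$ with multiplicities $a,b,c$ at the points of types $1,2,3$.

**Lemma 4.1.** *If $a,b,c\ge0$ and $d\ge\max(2a+b,\ a+b+c,\ 2b)$, then $(d;a,b,c)$ is nef.*

*Proof.* The hypotheses say that the class meets the seven exceptional curves and the strict transforms of the nine lines nonnegatively. It therefore suffices to write the class as a nonnegative rational combination of these sixteen curves.

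Give the lines of the three families the weights

$$
\beta_1=d/3-\beta_2-\beta_3,\qquad \beta_2=c/3,\qquad \beta_3=(b-d/3)_+.
$$

The weighted sum of their strict transforms is $(d;\,2\beta_1+\beta_2,\ d/3+\beta_3,\ c)$. The hypotheses imply

$$
c\le d,\qquad 3b+c\le2d,\qquad 3a+c\le2d,\qquad 3a+6b+c\le4d.
$$

The first two inequalities give $\beta_1\ge0$, and the last two give $2\beta_1+\beta_2\ge a$. Also $d/3+\beta_3\ge b$. Adding nonnegative multiples of the exceptional curves lowers the multiplicities to $a,b,c$. ∎

Let $\nu(d;a,b,c)$ be the dimension of the space of symmetric ternary forms of degree $d$ that vanish to orders at least $a,b,c$ at the three types of points. Negative multiplicities are replaced by zero, and $\nu=0$ for $d<0$. Let $\mathrm p_3(d)$ be the number of partitions of $d$ into at most three parts. It is the integer nearest to $(d+3)^2/12$, and we put $\mathrm p_3(-1)=0$. The following theorem adapts to symmetric forms the removal of fixed components used by Geramita et al. (2009).

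**Theorem 4.2.** *For all $P,Q,L\ge0$,*

$$
\dim\mathcal S(P,Q,L)=\sum_{d\ge0}\nu(d;\,d-P,\,d-Q,\,d-L).
$$

*For $d,a,b,c\ge0$, the value of $\nu$ is given by any applicable line of*

$$
\nu(d;a,b,c)=\begin{cases}
\nu(d-3;\,a-2,\,b-1,\,c), & 2a+b>d,\\
\nu(d-6;\,a-2,\,b-2,\,c-6), & a+b+c>d,\\
\nu(d-3;\,a,\,b-2,\,c), & 2b>d,\\
\mathrm p_3(d)-\left\lfloor\frac{(a+1)^2}4\right\rfloor-\left\lfloor\frac{(b+1)^2}4\right\rfloor-\mathrm p_3(c-1), & \text{otherwise.}
\end{cases}
$$

*Proof.* The first formula is (F1). In each of the first three cases, the form has more than $d$ zeros, counted with multiplicity, on every line of the corresponding family. It is then divisible by the product of these lines. In the second case the quotient is alternating, so the form is divisible by the square of the product. Division by the resulting symmetric factor is a bijection onto the space on the right-hand side.

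In the remaining case the class is nef by Lemma 4.1. Work in the affine plane $t_1+t_2+t_3=1$, which is stable under $S_3$ and contains all seven points. By (F3), the map from forms of degree $d$ to their Taylor polynomials at these points is surjective. By averaging, it remains surjective on $S_3$-invariants. The invariant forms have dimension $\mathrm p_3(d)$. The invariant Taylor data consist of one Taylor polynomial for each type, invariant under the stabilizer of a point of that type.

At types 1 and 2 the stabilizer is generated by a reflection, and its invariants have free generators of degrees 1 and 2. This gives $\lfloor(a+1)^2/4\rfloor$ and $\lfloor(b+1)^2/4\rfloor$ conditions. At type 3 the generators have degrees 2 and 3, which gives $\mathrm p_3(c-1)$ conditions. All equations have rational coefficients, so real and complex dimensions agree. ∎

**Corollary 4.3.** *As $P\to\infty$,*

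$$
\dim\mathcal S(P,P)=\tfrac38P^2+O(P),\qquad \dim\mathcal S(P,P,P)=\tfrac{47}{648}P^3+O(P^2).
$$

*Proof.* Put $\xi=d/P$ and $m=(d-P)_+$. The summand in (4.1) is $P\big(\frac\xi2-\frac32(\xi-1)_+\big)_++O(1)$ and vanishes for $\xi\ge2$. The function of $\xi$ has integral $3/8$.

Now let $k=3$. If $\xi\le3/2$, then $d\ge3m$, and the last line of Theorem 4.2 gives $\nu=(d^2-7m^2)/12+O(P)$.

The class $(4;1,2,1)$ is nef by Lemma 4.1, and its intersection number with $(d;m,m,m)$ is $4d-10m$. Hence $\nu=0$ for $\xi>5/3$.

For $3/2<\xi\le5/3$, put $r=3m-d$. The first rule lowers $2a+b-d$ by 2 and preserves $a+b+c-d$. The second lowers $a+b+c-d$ by 4 and preserves $2a+b-d$. Applying them $\lceil r/2\rceil$ and $\lceil r/4\rceil$ times leads to

$$
(d';a',b',c')=P\big(9-5\xi;\ \tfrac72-2\xi,\ 2-\xi,\ \tfrac72-2\xi\big)+O(1).
$$

For large $P$ the multiplicities stay positive. Since $d'-2b'=P(5-3\xi)+O(1)$, the last line applies for all but boundedly many $d$. It gives $\nu=P^2(5-3\xi)(2-\xi)/6+O(P)$. The exceptional degrees contribute $O(P^2)$. The coefficient of $P^3$ is therefore

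$$
\int_0^{3/2}\frac{\xi^2-7(\xi-1)_+^2}{12}\,d\xi+\int_{3/2}^{5/3}\frac{(5-3\xi)(2-\xi)}6\,d\xi=\frac5{72}+\frac1{324}=\frac{47}{648}.\qquad∎
$$

## 5. Content of Higher Regular Transfer Functions

The main reason for using the regular form is that it extends easily to higher subsystems. We now show that its content does not keep pace with the number of conditions. Write $D(k,P)=\dim\mathcal S(P,\dots,P)$, with $k$ entries.

**Lemma 5.1.** *Every polynomial in $\mathcal S(\mathbf P)$ has degree at most $2^{1-k}\sum_{j=1}^k\binom kjP_j$. If all orders equal $P\ge1$, the degree is less than $2P$.*

*Proof.* A nonzero form of degree $d$ in $\mathcal S(\mathbf P)$ vanishes to order $d$ at the origin and to order at least $d-P_{|J|}$ at $\mathbf 1_J$. By (F2), $2^kd-\sum_j\binom kjP_j\le2^{k-1}d$. ∎

A qualitative relative of this bound, a nilpotence theorem for commutative differential algebras satisfying an identity, appears in Dotsenko et al. (2022).

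**Theorem 5.2.** *Let $P\ge1$.*

*(a) For every $k$, $D(k,P)\le\sum_{d<2P}\mathrm p(d)$.*

*(b) For $k\ge2P$, the number $D(k,P)$ does not depend on $k$. As $P\to\infty$, this common value satisfies*

$$
\log D(k,P)=2\pi\sqrt{P/3}+O(\log P).
$$

*(c) For fixed $k\ge2$ and $P\to\infty$,*

$$
\big(\tfrac14-o(1)\big)\frac{(2P)^k}{(k!)^2}\le D(k,P)\le\big(1+o(1)\big)\frac{(2P)^k}{(k!)^2}.
$$

*Proof.* The symmetric polynomials have free generators of degrees $1,\dots,k$. Part (a) and the upper estimates in (b) and (c) thus follow from Lemma 5.1 and (F4).

To prove independence of $k$, let $d<2P\le k$. Setting $t_{k+1}=0$ identifies the symmetric forms of degree $d$ in $k+1$ variables with those in $k$ variables. Let $\Gamma_J$ be the sum of the terms of $(\sum_i\partial/\partial t_i)^{P+1}$ that involve exactly the indices in $J$. Since $\partial_J^{P+1}=\sum_{J'\subseteq J}\Gamma_{J'}$, the equations (2.5) are equivalent to $\Gamma_Jf=0$ for all $J$ with $|J|\le P+1$. The coefficient of $t^\alpha$ in $\Gamma_Jf$ depends only on the restriction of $f$ to the variables in $J\cup\operatorname{supp}\alpha$. There are at most $(P+1)+(d-P-1)\le k$ such variables. By symmetry, the equations in $k+1$ and in $k$ variables coincide.

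For the lower estimate in (b), let $P$ be large and take

$$
k=2P,\qquad h=\lceil5\sqrt P\log P\rceil,\qquad d=2P-h,\qquad m=d-P.
$$

The Taylor expansion of a symmetric form at $\mathbf 1_{[j]}$ is invariant under $S_j\times S_{k-j}$. Vanishing to order $m$ at all $k$ points therefore imposes at most

$$
k\sum_{i+i'<m}\mathrm p(i)\mathrm p(i')=O\big(P^3e^{\kappa\sqrt{2m}}\big)
$$

conditions on a space of dimension $\mathrm p(d)$. We have $\sqrt d-\sqrt{2m}\ge h/(2\sqrt{2P})$ and $5\kappa/(2\sqrt2)>4$. By (F4), the number of conditions is $o(\mathrm p(d))$. Thus $D(k,P)\ge\mathrm p(d)/2$ for large $P$. Since $\sqrt{2P}-\sqrt d=O(\log P)$, this proves (b).

For (c), restrict to the hyperplane $\sum_it_i=j$, which does not change the vanishing order of a form at $\mathbf 1_{[j]}$. The local invariants there have free generators of degrees $2,\dots,j$ and $1,\dots,k-j$. Vanishing to order $m$ thus imposes at most

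$$
(1+o(1))\,\frac{m^{k-1}}{(k-1)!\,j!\,(k-j)!}
$$

conditions. Fix $\eta>0$, and sum over $j$ and over $d\le(1+\eta)P$ with $m=(d-P)_+$. This gives

$$
D(k,P)\ge\frac{P^k}{(k!)^2}\big((1+\eta)^k-2^k\eta^k-o(1)\big).
$$

Take $\eta=4^{-1/k}$ and use $1+\eta\ge2\sqrt\eta$. ∎

The proof of (b) produces elements of degree $2P-O(\sqrt P\log P)$. The factor 2 in Lemma 5.1 therefore cannot be lowered uniformly in $k$.

By (c), for equal and large orders the content is a fraction of about $2^k/(k!)^2$ of the matched conditions. Unequal orders cannot remove the factor $(k!)^{-2}$.

**Theorem 5.3.** *For fixed $k\ge2$ and $\min_jP_j\to\infty$,*

$$
\frac{\dim\mathcal S(\mathbf P)}{\dim\mathcal B(\mathbf P)}\le\big(1+o(1)\big)\frac{k\,(6e)^{k-1}}{(k!)^2}.
$$

*Proof.* Let $f\in\mathcal S(\mathbf P)$ be a nonzero form of degree $d$. For a subspace $U\subseteq\mathbb R^k$, let $\deg_Uf$ be the degree of $f(t+v)$ in $v\in U$. Then $\deg_{U+U'}f\le\deg_Uf+\deg_{U'}f$.

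Fix $1\le j<k$ and put $r=\min(j,k-j)$. Given at most $r$ disjoint pairs $\{a_i,b_i\}\subseteq[k]$, choose a set $J$ of size $j$ that contains every $a_i$ and no $b_i$. Let $U$ be spanned by $v_0=\mathbf 1_J$ and the vectors $v_i=\mathbf 1_{\{b_i\}}-\mathbf 1_{\{a_i\}}$. Every vector $v_0+\sum_i\epsilon_iv_i$ with $\epsilon_i\in\{0,1\}$ is the indicator of a set of size $j$.

For generic $t$, the leading form $g(z)$ of $f(t+\sum_{i\ge0}z_iv_i)$ has degree $\delta=\deg_Uf$. It has degree at most $P_j$ along each direction $(1,\epsilon)$. By (F1), and by (F2) applied to $g(1,\cdot)$, we get $\delta-P_j\le\delta/2$. Thus $\deg_Uf\le2P_j$.

Sort the pairs $\{i,i+1\}$ by the residue of $i$ modulo $\lceil k/r\rceil\ge2$. This gives at most $3k/(2r)$ families of at most $r$ disjoint pairs, and their subspaces together span $\mathbb R^k$. Hence $d\le3kP_j/\min(j,k-j)$. Multiplying over $j$ and using $\prod_{j<k}\min(j,k-j)\ge(k-1)!/2^{k-1}$, we obtain $d\le M$, where

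$$
M^{k-1}=\frac{(6k)^{k-1}P_1\cdots P_{k-1}}{(k-1)!}.
$$

Finally, write $f$ as a polynomial in $t_1+\dots+t_k$ and in translation-invariant symmetric generators of degrees $2,\dots,k$. By (2.5), its degree in the first generator is at most $P_k$. By (F4),

$$
\dim\mathcal S(\mathbf P)\le(1+o(1))\,\frac{(P_k+1)M^{k-1}}{(k-1)!\,k!}.
$$

Divide by $\prod_j(P_j+1)$ and use $k^{k-1}/(k-1)!\le e^{k-1}$. ∎

## 6. Matching the Content by Projection

We now enforce condition (ii) of Theorem 3.3 without solving Problem 1. Fix $k\le K$ and $\mathbf P=(P_1,\dots,P_k)$. Write $\mathcal S_j=\mathcal S(P_1,\dots,P_j)$, and put $v_j(f)=\langle f,x_j\rangle\in\mathbb R^n$ for $f\in\mathcal S_j$.

**Theorem 6.1.** *Let $\Sigma$ and its projection (1.2) be admissible. Suppose that $v_j(\mathcal S_j)\subseteq\operatorname{im}(V)$ for all $j<k$, and that one of the following holds:*

*(a) $v_k(\mathcal S_k)\subseteq\operatorname{im}(V)$;*

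*(b) $X_\ell(k\sigma)^TC^T\in\operatorname{im}(W)$ for $\ell=0,\dots,P_k$.*

*Then $\langle f,H_{j,\mathrm{sym}}\rangle=\langle f,\hat H_{j,\mathrm{sym}}\rangle$ for all $f\in\mathcal S_j$ and $j\le k$.*

*Proof.* In the ring of power series in $\omega_1-\sigma,\dots,\omega_j-\sigma$, let $\mathcal I_j$ be the ideal generated by

$$
(\omega_J-|J|\sigma)^{P_{|J|}+1},\qquad\emptyset\ne J\subseteq[j].
$$

It contains all series of sufficiently high order. By (2.4) and finite-dimensional duality, it is the annihilator of the space of all polynomials, symmetric or not, that satisfy the differential equations in (2.5). This space is stable under permutations. A symmetric series therefore lies in $\mathcal I_j$ if and only if $\mathcal S_j$ annihilates it.

Since $\langle f,\Phi_{[j]}\rangle=j!\,v_j(f)$, the inclusion $v_j(\mathcal S_j)\subseteq\operatorname{im}(V)$ implies $\Phi_{[j]}\equiv V\psi_j \pmod{\mathcal I_j}$ for some vector series $\psi_j$. We show by induction that

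$$
\Phi_{[j]}\equiv V\hat\Phi_{[j]}\pmod{\mathcal I_j} \tag{6.1}
$$

for $j<k$, and also for $j=k$ in case (a).

The ideal belonging to a subset of the variables is contained in $\mathcal I_j$. The induction hypothesis and (2.2) thus give $\hat R_{[j]}\equiv W^TR_{[j]}$. For $j=1$ this is just $\hat B=W^TB$. Hence

$$
(\omega_{[j]}\hat E-\hat A)\psi_j\equiv W^T(\omega_{[j]}E-A)\Phi_{[j]}=W^TR_{[j]}\equiv\hat R_{[j]}.
$$

By admissibility, the matrix on the left is invertible over the power series ring. Therefore $\psi_j\equiv\hat\Phi_{[j]}$, which proves (6.1). Multiplying (6.1) by $C$ gives the assertion for these $j$.

It remains to treat $j=k$ in case (b). There $CX_0(s)\equiv\chi(s)W^T$ modulo $(s-k\sigma)^{P_k+1}$ for some row vector $\chi(s)$. Multiplying by $(sE-A)V$ shows that $\chi\equiv\hat C\hat X_0$. The congruence $\hat R_{[k]}\equiv W^TR_{[k]}$ needs (6.1) only for $j<k$. Thus, modulo $\mathcal I_k$,

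$$
C\Phi_{[k]}=CX_0(\omega_{[k]})R_{[k]}\equiv\hat C\hat X_0(\omega_{[k]})W^TR_{[k]}\equiv\hat C\hat\Phi_{[k]}.\qquad∎
$$

For $k=2$, case (b) uses Krylov spaces of the kind found in Yang and Jiang (2018).

Each vector $v_j(f)$ costs one linear solve. By (2.5), for $1\le i<j$ a polynomial $f\in\mathcal S_j$ can be written as

$$
f=\sum_\mu g_{i\mu}(t_1,\dots,t_i)\,h_{i\mu}(t_{i+1},\dots,t_j),\qquad g_{i\mu}\in\mathcal S_i,\quad h_{i\mu}\in\mathcal S_{j-i}.
$$

Equations (2.1) and (2.4) then give

$$
(j\sigma E-A)v_j(f)=-Ev_j(\partial_{[j]}f)+Nv_{j-1}(f|_{t_j=0})+\sum_{i,\mu}H\big(v_{j-i}(h_{i\mu})\otimes v_i(g_{i\mu})\big). \tag{6.2}
$$

For $j=1$ the last two terms are replaced by $f(0)B$. Since $\partial_{[j]}f\in\mathcal S_j$ has lower degree than $f$, the vectors can be computed in sequence, as in Algorithm 1.

**Algorithm 1** (matching the content of the regular multi-moments).

*Input:* $\Sigma$, $\sigma$ and $(P_1,\dots,P_k)$. *Output:* $\hat\Sigma$.

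1. Compute homogeneous bases of $\mathcal S_1,\dots,\mathcal S_{k-1}$ from (2.5) and Lemma 5.1. This step does not involve $\Sigma$.
2. For $j=1,\dots,k-1$, compute $v_j(f)$ from (6.2) for the basis elements $f$, in order of increasing degree.
3. Compute $X_\ell(k\sigma)^TC^T$ for $\ell=0,\dots,P_k$.
4. Let $V=W$ be an orthonormal basis of the span of all these vectors. Form (1.2) and check admissibility.

For $P=Q=L$, the content of all the conditions (2.3) is obtained by applying Theorem 6.1(b) with the orders $(P,P,P)$ and $(2P,2P)$. By Corollary 4.3 this takes $\frac38P^2+O(P)$ vectors, compared with $(2P+1)^2+O(P)$ in Asif et al. (2019). For many subsystems, the gap cannot be closed by any method that solves Problem 1.

**Corollary 6.2.** *Let all orders in Problem 1 equal $P\ge1$. Every admissible system has an admissible projection of order at most $K\sum_{d<2P}\mathrm p(d)$ that is equivalent to a solution of Problem 1. On the other hand, there are admissible systems for which every solution of Problem 1 has order greater than $(P+1)^{K/3}-1$.*

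*Proof.* Take $V$ of full column rank as in Theorem 6.1(a) with $k=K$. Theorem 5.2(a) bounds the number of columns needed. Each $(j\sigma E-A)V$ has full column rank, so a generic $W$ makes the projection admissible. Now apply Theorem 3.3.

The $(P+1)^K$ regular multi-moments of the $K$-th subsystem of a model of order $\hat n$ are rational functions of its $\hat n^3+3\hat n^2+2\hat n<(\hat n+1)^3$ entries. The values attained by models with $(\hat n+1)^3\le(P+1)^K$ therefore form a set of measure zero. By Lemma 3.1, every vector of values is attained by some admissible system. ∎

## 7. Examples

The following counts are exact evaluations of the formulas in Section 4. The first two examples use the derivative orders reported by Asif et al. (2019) for the RC circuit and Burgers' equation.

### 7.1 Two Subsystems with Orders (3, 2)

The twelve regular multi-moments of the second subsystem have a content of dimension six, with basis

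$$
1,\quad t_1+t_2,\quad (t_1+t_2)^2,\quad (t_1-t_2)^2,\quad (t_1+t_2)(t_1-t_2)^2,\quad t_1t_2(t_1-t_2)^2.
$$

The last element shows that $(\partial_{\omega_1}^3\partial_{\omega_2}-\partial_{\omega_1}^2\partial_{\omega_2}^2)H_{2,\mathrm{sym}}(\sigma,\sigma)$ is matched. By Corollary 3.4, neither term is guaranteed separately. The content is thus not spanned by individual derivatives.

### 7.2 Three Subsystems with Orders (1, 1, 2)

Lemma 5.1 bounds the degree by 2, and $\nu(2;1,1,0)=0$. Hence

$$
\mathcal S(1,1,2)=\operatorname{span}\{1,\ t_1+t_2+t_3\}.
$$

For the input-output behaviour, the twelve conditions on the third subsystem amount to matching the value and the gradient of $H_{3,\mathrm{sym}}$ at $(\sigma,\sigma,\sigma)$. Theorem 6.1(b) achieves this with four prescribed vectors in $V$ and three in $W$.

### 7.3 Equal Orders

The table compares, for the third subsystem, the number of regular multi-moments, the number of distinct symmetric multi-moments of the same orders, and the dimension of the content.

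| $P$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Regular multi-moments, $(P+1)^3$ | 8 | 27 | 64 | 125 | 216 | 343 |
| Symmetric multi-moments, $\binom{P+3}3$ | 4 | 10 | 20 | 35 | 56 | 84 |
| Content, $D(3,P)$ | 2 | 4 | 8 | 15 | 23 | 35 |

## 8. Conclusion

For quadratic-bilinear systems of unrestricted order, regular multi-moment matching constrains the input-output behaviour exactly through the symmetric moments indexed by $\mathcal S(\mathbf P)$. For fixed equal derivative orders, the dimension of this space stays bounded as the subsystem index grows, although the number of regular conditions grows exponentially. The corresponding moments can be matched directly, with one linear solve per basis vector. Two questions remain open: an exact formula for $\dim\mathcal S(\mathbf P)$ when $k\ge4$, and the time-domain accuracy of Algorithm 1, which we have not tested.
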